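# Learnable If and Only If Imputable: The Limits of Learning from Randomly Masked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models can be trained on incomplete data by matching masked generated samples to masked real ones. This is usually justified by identifiability, which in high dimension can rest on events of exponentially small probability. In this paper, we determine for every data distribution when the approach is stable under independent dropout. The deciding quantity is the error of the best pointwise imputer. Any generator with small masked Wasserstein loss is within about three times this error of the true distribution, with no dependence on the dimension. Conversely, every distribution has an alternative, at a distance proportional to this error, whose masked samples are exponentially hard to distinguish from the real ones. The two bounds use slightly different observation rates, and they show that learning and imputation have exactly the same critical rate. We also show that this rate depends strongly on the filled-in value, and we extend the positive result to data that are not missing at random.

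## 1 Introduction

A generative model can be trained without complete examples. AmbientGAN (Bora et al., 2018) corrupts the output of the generator and compares it with corrupted real data. MisGAN (Li, Jiang and Marlin, 2019) develops this idea for missing data. It learns the mask distribution, fills missing entries with a constant $\tau$, and minimizes a Wasserstein loss between filled samples. Its experiments go as far as dropping 90% of the pixels.

The theory in both papers concerns the linear map from the data distribution to the distribution of filled samples. If each of $n$ pixels is observed independently with probability $p$, this map is injective. However, a complete example occurs with probability $p^n$, and the sample bound of Bora et al. is exponential in $n$. Injectivity holds for every data distribution, so it cannot tell us which ones are learnable with a realistic amount of data. Li et al. suggest that sparsity and low-dimensional latent codes help, and they leave open the case of masks that depend on the data.

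The main contribution of this paper is a characterization of learnability under dropout that assumes nothing about the data distribution $\mu$ beyond a finite set of pixel values. Let $\mathrm{err}_p(\mu)$ be the fraction of pixels that the best imputer gets wrong at observation rate $p$. Let $R$ be the largest per-pixel Wasserstein distance from $\mu$ to a distribution whose masked loss is at most $\delta$. We show that, for every $\eta>0$,

$$
\frac{\eta}{450}\,\mathrm{err}_{p+\eta}(\mu)-o(1)\;\le\; R\;\le\;3\,\mathrm{err}_{p-\eta}(\mu)+o(1)
$$

uniformly in $\mu$, whenever $n\to\infty$ and $\delta\to0$ with $\delta=e^{-o(n)}$. The lower bound remains true when the masked distributions are compared in total variation, so it applies to every learning method.

Earlier guarantees address other targets or restrict the distribution. Population recovery estimates the probabilities of individual strings to additive accuracy (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017), which says little when all of them are exponentially small. Ambient Diffusion (Daras et al., 2023) identifies conditional expectations given further-masked data. Tachella et al. (2023) identify low-dimensional signal sets from incomplete linear measurements, and Basteri et al. (2026) give rates for the observable marginals. Daras et al. (2025) study the limited value of noisy samples, empirically and for Gaussian mixtures. Tachella and Davies (2026) survey the area.

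The closest precedent for our lower bound is channel resolvability (Wyner, 1975; Han and Verdú, 1993), in which a product distribution is replaced by a random code with almost the same channel output. We need such a replacement for every distribution, at a distance linear in its imputation error. We obtain it by combining the second-moment argument of leftover hashing (Impagliazzo et al., 1989), a parity sketch in the style of Kushilevitz et al. (2000), and the blowing-up method (Ahlswede et al., 1976). Both bounds also use held-out pixels (Batson and Royer, 2019; Daras et al., 2023) and PAC-Bayesian change of measure (Catoni, 2007; Xu and Raginsky, 2017).

## 2 The masked Wasserstein objective

We work in the finite setting of Li et al. (2019). Pixels take values in a finite set $\mathcal P$ with $|\mathcal P|\ge2$, and $\tau\in\mathcal P$ is the filled-in value. For $x\in\mathcal P^n$ and $m\in\{0,1\}^n$, the $i$th entry of $f_\tau(x,m)$ is $x_i$ if $m_i=1$ and $\tau$ otherwise. We write $T_p\mu$ for the law of $f_\tau(x,m)$ when $x\sim\mu$ and $m$ has i.i.d. Bernoulli($p$) entries independent of $x$.

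If $\tau$ is an extra symbol that the data never take, the filled sample determines the mask, and we say that the masks are *visible*. Otherwise the locations of the missing entries are partly hidden, as they are from the MisGAN data discriminator. Our main results cover both cases.

Let $d(x,x')$ be the number of entries in which $x$ and $x'$ differ. The per-pixel Wasserstein distance is

$$
W(\mu,\nu)=\frac1n\min \mathbb E\,d(x,x'),
$$

where the minimum is over couplings of $\mu$ and $\nu$. It is at most the total variation distance $\mathrm{TV}(\mu,\nu)$. Suppose the mask generator is correct and the discriminator ranges over functions that are 1-Lipschitz for $d/n$. By Kantorovich duality, the MisGAN data loss of a generator with law $\nu$ is then $W(T_p\mu,T_p\nu)$.

The *imputation error* of $\mu$ is

$$
\mathrm{err}_p(\mu)=\frac1n\min_{g:\mathcal P^n\to\mathcal P^n}\mathbb E\,d\big(x,g(f_\tau(x,m))\big).
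$$

It is nonincreasing in $p$, since a filled sample can be masked again, and $\mathrm{err}_1(\mu)=0$.

Logarithms are natural unless indicated, and $h$ is the binary entropy function. Define

$$
\omega(\delta)=\delta+\delta\ln(|\mathcal P|/\delta),\qquad \omega(0)=0 .
$$

On $[0,1]$, this function is increasing and concave, with $\omega(\delta)\ge\delta$. Applying Fano's inequality to each pixel gives, for random $u,u'\in\mathcal P^n$,

$$
H(u\mid u')\le n\,\omega\big(\mathbb E\,d(u,u')/n\big).\tag{1}
$$

## 3 Theoretical results

This section answers three questions: i) When does a small masked loss force the generator to be close to the data distribution? ii) When it does not, could another method do better? iii) Do the answers depend on $\tau$?

The first theorem inverts the masking operator up to the imputation error. Its proof is in Appendix A.

**Theorem 1.** *Let $0<\eta\le p\le1$. For every $n$ and all distributions $\mu,\nu$ on $\mathcal P^n$,*

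$$
W(\mu,\nu)\le 3\,\mathrm{err}_{p-\eta}(\mu)+\frac{21}{\eta}\,\omega\big(W(T_p\mu,T_p\nu)\big).
$$

No smoothness is required of the generator or of the optimal imputer. The second theorem shows that a term of this kind is unavoidable for each individual distribution. Its proof is in Appendix B.

**Theorem 2.** *Let $p,\eta>0$ with $p+\eta\le1$, and let $0<\varepsilon<1$. There are $\kappa>0$ and $n_0$, depending only on $\eta$, $\varepsilon$ and $|\mathcal P|$, with the following property. For every $n\ge n_0$ and every distribution $\mu$ on $\mathcal P^n$, there is a distribution $\nu$ with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ such that*

$$
\mathrm{TV}(T_p\mu,T_p\nu)\le e^{-\kappa n}
\qquad\text{and}\qquad
W(\mu,\nu)\ge\frac{\eta}{450}\big(\mathrm{err}_{p+\eta}(\mu)-\varepsilon\big).
$$

The alternative $\nu$ produces only images that $\mu$ can produce. Checking that each generated sample is a valid image therefore cannot expose the error.

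For a sequence of distributions $\mu_n$ on $\mathcal P^n$, define the *imputation threshold*

$$
p_c=\inf\{p:\mathrm{err}_p(\mu_n)\to0\}.
$$

Taking $\eta<|p-p_c|$ in the two theorems shows that it is also the threshold for learning.

**Corollary 1.** *If $p>p_c$, then $W(T_p\mu_n,T_p\nu_n)\to0$ implies $W(\mu_n,\nu_n)\to0$ for every sequence $\nu_n$. If $0<p<p_c$, there are $c>0$ and distributions $\nu_n$ such that, for infinitely many $n$,*

$$
\mathrm{TV}(T_p\mu_n,T_p\nu_n)\le e^{-cn}\qquad\text{and}\qquad W(\mu_n,\nu_n)\ge c .
$$

The next corollary states the same dichotomy in terms of sample size. Corollaries 2–4 are proved in Appendix C.

**Corollary 2.** *Suppose the learner receives $N$ independent samples from $T_p\mu$.*

*(a) For every finite class $\mathcal G$ of generator distributions, there is a finite class of 1-Lipschitz discriminators for which the empirical minimax solution $\hat\nu\in\mathcal G$ has the following property. For every $\mu$, with probability at least $1-\zeta$,*

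$$
W(\hat\nu,\mu)\le3\,\mathrm{err}_{p-\eta}(\mu)+\frac{21}{\eta}\,\omega(\delta_N)\qquad(0<\eta\le p),
$$

*where*

$$
\delta_N=\min\Big\{1,\;3\min_{\nu\in\mathcal G}W(\mu,\nu)+\sqrt{2\ln(2|\mathcal G|^2/\zeta)/N}\Big\}.
$$

*(b) Let $\mu,\nu$ be as in Theorem 2 and $N\le e^{\kappa n}/2$. Every estimator has expected $W$-error at least $\eta(\mathrm{err}_{p+\eta}(\mu)-\varepsilon)/1800$ under one of these two distributions.*

Above the threshold, a number of samples proportional to the description length of the generator suffices for any fixed accuracy. Below it, exponentially many samples can be needed to choose between two known candidates.

The characterization also explains the role of sparsity. Lemma 2 in Appendix A shows that, for every random approximation $a\in\mathcal P^n$ of $x\sim\mu$,

$$
\mathrm{err}_p(\mu)\le\frac{2\,\mathbb E\,d(a,x)}{n}+\frac{16\,I(a;x)}{pn}.\tag{2}
$$

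Hence $p_c=0$ whenever the images can be described to vanishing distortion with $o(n)$ bits.

We now turn to the filled-in value. Li et al. (2019) prove that unique recoverability depends neither on $\tau$ nor on knowing where the missing entries are. For stable recovery, both choices can matter greatly.

**Corollary 3.** *For every $0<\zeta<1/2$, there is a sequence of distributions on binary images such that $p_c\le\zeta$ when $\tau=0$ or the masks are visible, and $p_c\ge1-\zeta$ when $\tau=1$.*

## 4 Missing data imputation

MisGAN also trains a stochastic imputer to sample from the conditional distribution $\mu(\cdot\mid z)$ given an incomplete example $z$. The simplest competitor returns the single best completion $g(z)$. Its average $W$-distance from $\mu(\cdot\mid z)$ is exactly $\mathrm{err}_p(\mu)$. Theorem 2 limits how much can be guaranteed beyond this.

**Corollary 4.** *For $\mu,\nu$ as in Theorem 2,*

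$$
\mathbb E_{z\sim T_p\mu}\,W\big(\mu(\cdot\mid z),\nu(\cdot\mid z)\big)\ge\frac{\eta}{450}\big(\mathrm{err}_{p+\eta}(\mu)-\varepsilon\big)-e^{-\kappa n},
$$

*however $\nu(\cdot\mid z)$ is defined outside the support of $T_p\nu$.*

Subexponentially many training examples cannot distinguish these two families of conditionals. If the true completions remain diverse after a few more pixels are revealed, their joint distribution must therefore come partly from the prior built into the model.

The positive result can be checked without complete data. The score in (3) below gives an unbiased estimate of the error of any imputer at rate $p-\eta$ that keeps the observed entries, using only data observed at rate $p$. That error is an upper bound on the quantity $\mathrm{err}_{p-\eta}(\mu)$ in Theorem 1.

## 5 Other missing data distributions

In this section the masks are visible.

**Masks that depend on the data.** Li et al. (2019) propose feeding the generated image to the mask generator and ask about the learnability of the resulting model. Imputability remains sufficient, even when the true mechanism is unknown and not missing at random. We require only that the model cannot hide a chosen pixel with high certainty. The proof is in Appendix D.

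**Theorem 3.** *Let $(x,m)$ and $(x',m')$ be random image–mask pairs, with $x\sim\mu$ and $x'\sim\nu$ never taking the value $\tau$. Suppose that for some $\gamma>0$ and every $i$,*

$$
\Pr\big(m_i'=1\mid x',(m'_j)_{j\ne i}\big)\ge\gamma .
$$

*Let $\delta$ be the $W$-distance between the laws of $f_\tau(x,m)$ and $f_\tau(x',m')$. Let $\mathrm{err}$ be the optimal per-pixel error in recovering $x$ after each entry of $f_\tau(x,m)$ is additionally dropped, independently, with probability $\eta\in(0,1)$. Then*

$$
W(\mu,\nu)\le\frac{3\,\mathrm{err}+4\,\omega(\delta)}{\gamma\eta}.
$$

*If $(x,m)$ also satisfies the condition with $\gamma$, then*

$$
W(\mu,\nu)\le \frac{12H(\mu)}{\gamma^2n}+\frac{8\,\omega(\delta)}{\gamma}.
$$

**Square and rectangular observations.** A lower bound holds for every mask distribution independent of the data. Let $\mathcal S$ be its support and $T$ its masking operator. Define $\mathrm{err}^{\mathcal S}_\eta(\mu)$ as the smallest per-pixel error of an imputer that receives two inputs: $f_\tau(x,m(x))$, for the most favorable rule $x\mapsto m(x)\in\mathcal S$, and an independent dropout observation of $x$ at rate $\eta$.

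**Theorem 4.** *For $0<\eta\le 1$, the conclusion of Theorem 2 holds with $T$ in place of $T_p$ and $\mathrm{err}^{\mathcal S}_\eta(\mu)$ in place of $\mathrm{err}_{p+\eta}(\mu)$.*

Thus stable learning from square observations requires that some square, together with a few random pixels, nearly determines the image. The proof is in Appendix B.

## 6 Discussion and future work

Under independent dropout, a high-dimensional distribution can be learned stably at the same critical observation rate at which its examples can be imputed. The Wasserstein objective of MisGAN attains this rate among all methods that see the same filled samples.

The quantitative bounds use the rates $p-\eta$ and $p+\eta$, and we make no claim at the threshold itself. The constants are not optimized, and we have not addressed the cost of optimization. For block masks we prove only a necessary condition, and imputability is not sufficient there. For example, one quadrant determines an image that is all black or all white with equal probability, yet coloring the four quadrants independently gives the same quadrant marginals. A characterization for block masks must account for their overlaps, and we leave it open.

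## A Proof of Theorem 1

Fix rates $0\le s<t\le1$, and put $\eta=t-s$ and $\theta=\eta/(1-s)\ge\eta$. Let $y$ be a filled dropout observation of $x$ at rate $t$. Obtain $z$ by masking $y$ again, keeping each entry independently with probability $s/t$. Then $z$ is an observation of $x$ at rate $s$. We call $(x,y,z)$ a *holdout triple*.

Given $(x,z)$, the entries of $y$ are independent. If $z_i\ne\tau$, then $y_i=z_i=x_i$. If $z_i=\tau$, then $y_i$ equals $x_i$ with probability $\theta$ and $\tau$ otherwise. For $a\in\mathcal P^n$, define

$$
S(a)=\sum_{i:z_i=\tau}\Big(\mathbf 1\{a_i\ne y_i\}-(1-\theta)\mathbf 1\{a_i\ne\tau\}\Big),
\qquad
D(a)=\sum_{i:z_i=\tau}\mathbf 1\{a_i\ne x_i\}.\tag{3}
$$

The score $S$ is computable from $(y,z)$, and $\mathbb E[S(a)\mid x,z]=\theta D(a)$.

We use the Donsker–Varadhan inequality: for distributions $\rho,\pi$ and a function $F$ on a finite set,

$$
\mathbb E_\rho F\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^F.\tag{4}
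$$

**Lemma 1.** *Let $a$ be a random element of $\mathcal P^n$ with conditional law $\rho$ given $(x,y,z)$. Let $\pi$ be a distribution on $\mathcal P^n$ that depends only on $(x,z)$. Then*

$$
\theta\,\mathbb E D(a)\le2\,\mathbb E S(a)+16\,\mathbb E\,\mathrm{KL}(\rho\|\pi).
$$

*Proof.* Condition on $(x,z)$ and first take $a$ fixed. The difference $S(a)-S(x)$ is a sum of $D(a)$ independent terms. Each has the form

$$
X=B+(\theta-B)v,
$$

where $B$ is Bernoulli($\theta$) and $v=\mathbf 1\{a_i\ne\tau\}-\mathbf 1\{x_i\ne\tau\}$. Thus $X$ is $\theta$, $B$ or $2B-\theta$. In every case $\mathbb EX=\theta$, $|X|\le2$ and $\mathbb EX^2\le4\theta$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-X/8}\le e^{-\theta/16}$.

Consequently,

$$
F(a)=\frac{\theta D(a)}{16}-\frac{S(a)-S(x)}8
$$

satisfies $\mathbb E[e^{F(a)}\mid x,z]\le1$ for each fixed $a$. Because $\pi$ depends only on $(x,z)$, Jensen's inequality gives $\mathbb E\ln\mathbb E_\pi e^F\le0$. Now take expectations in (4) and use $\mathbb ES(x)=0$. ∎

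*Proof of Theorem 1.* Take $(s,t)=(p-\eta,p)$ and let $\delta=W(T_p\mu,T_p\nu)$. Couple $y\sim T_p\mu$ and $y'\sim T_p\nu$ so that $\mathbb E\,d(y,y')=n\delta$. Given $(y,y')$, draw $x\sim\mu(\cdot\mid y)$ and $x'\sim\nu(\cdot\mid y')$. Mask $y$ and $y'$ again with one common independent mask to obtain $z$ and $z'$. Both $(x,y,z)$ and $(x',y',z')$ are holdout triples, and $z_i=z_i'$ whenever $y_i=y_i'$. Write $S',D'$ for the quantities (3) of the second triple.

Let $g$ be an optimal imputer for $\mu$ at rate $s$, chosen to keep the entries of its input that differ from $\tau$. Put $a=g(z)$. Then $\mathbb ES(a)=\theta n\,\mathrm{err}_s(\mu)$. Each pixel contributes a number in $[-1,1]$ to each score, so

$$
\mathbb ES'(a)\le\theta n\,\mathrm{err}_s(\mu)+2n\delta .
$$

Apply Lemma 1 to the second triple, with $\pi$ the conditional law of $a$ given $(x',z')$. By (1), the divergence term is

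$$
I(a;y'\mid x',z')\le H(z\mid z')\le n\,\omega(\delta).
$$

It follows that

$$
\frac1n\mathbb ED'(a)\le2\,\mathrm{err}_s(\mu)+\frac{4\delta+16\,\omega(\delta)}{\theta}.
$$

If $z_i=z_i'\ne\tau$, then $a_i=x_i'$. Hence $d(a,x')\le D'(a)+d(z,z')$, and

$$
W(\mu,\nu)\le\frac{\mathbb E\,d(x,a)+\mathbb E\,d(a,x')}{n}
\le3\,\mathrm{err}_s(\mu)+\delta+\frac{4\delta+16\,\omega(\delta)}{\theta}.
$$

The theorem follows from $\delta\le\omega(\delta)$ and $\eta\le\theta\le1$. ∎

Lemma 1 also gives a way to construct imputers.

**Lemma 2.** *In a holdout triple with $x\sim\mu$, let $\pi$ depend only on $z$, and let $\rho^*$ depend only on $(x,z)$. With $a^*\sim\rho^*$,*

$$
n\,\mathrm{err}_t(\mu)\le2\,\mathbb E\,d(a^*,x)+\frac{16}{\eta}\,\mathbb E\,\mathrm{KL}(\rho^*\|\pi).
$$

*If $\pi$ also depends on a function $u(x)$, the same bound holds for the best imputer that receives $u(x)$ as well as $y$.*

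*Proof.* Given $y$, the imputer generates $z$ and draws $a$ from $\rho(a)\propto\pi(a)e^{-S(a)/8}$. It then overwrites $a_i$ by $z_i$ wherever $z_i\ne\tau$, so it makes exactly $D(a)$ errors. The distribution $\rho$ minimizes $\mathbb E_\rho S+8\,\mathrm{KL}(\rho\|\pi)$. Lemma 1 therefore gives

$$
\theta\,\mathbb ED(a)\le2\,\mathbb ES(a^*)+16\,\mathbb E\,\mathrm{KL}(\rho^*\|\pi).
$$

Here $\mathbb ES(a^*)=\theta\,\mathbb ED(a^*)\le\theta\,\mathbb E\,d(a^*,x)$. Divide by $\theta$, and note that randomization cannot improve on the best deterministic imputer. ∎

Inequality (2) is the case $(s,t)=(0,p)$, with $\pi$ the law of the approximation and $\rho^*$ its conditional law given $x$.

## B Proof of Theorem 2 and Theorem 4

Fix $\eta\in(0,1]$ and $\varepsilon\in(0,1)$. Choose $\alpha\in(0,1/2]$ with $\omega(\alpha)\le\eta\varepsilon$, and put

$$
\kappa=\tfrac12\min\{\alpha^2,\eta\varepsilon/16\}.
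$$

Let $T$ be any channel with finitely many outputs, and let $z$ be its output on $x\sim\mu$. For an integer $r\ge1$, write $B(x,r)=\{x':d(x,x')<r\}$. We use three definitions.

- An output $z$ of positive probability *$r$-reveals* $x$ if $\mu(B(x,r)\mid z)\ge e^{-\eta r}$.
- A point $x\in\operatorname{supp}\mu$ is *$r$-hidden* if $\Pr(z\text{ $r$-reveals }x\mid x)\le e^{-\alpha^2n}$.
- A *radius function* assigns to each $x\in\operatorname{supp}\mu$ either $r(x)=0$ or an integer $r(x)\in[\varepsilon n,n]$ such that $x$ is $r(x)$-hidden.

The first proposition turns large radii into a distant alternative. The second turns small radii into a good imputer.

**Proposition 1.** *Let $n$ be large enough that $5n\le e^{\kappa n}$. For every radius function, there is a distribution $\nu$ with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ such that*

$$
\mathrm{TV}(T\mu,T\nu)\le e^{-\kappa n},\qquad
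W(\mu,\nu)\ge\frac{\eta}{25}\Big(\frac{\mathbb E_\mu r(x)}n-3e^{-\kappa n}\Big).
$$

*Proof.* For each integer $r\in[\varepsilon n,n]$, let $X_r=\{x:r(x)=r\}$, and let $\mu_r$ be the unnormalized restriction of $\mu$ to $X_r$. In Steps 1–3, fix $r$ and put $k=\lceil\eta r\rceil\le r$.

*Step 1: a Lipschitz sketch.* Independently for each pixel $i$, choose a uniform bucket $b_i\in\{1,\dots,r\}$ and an independent uniform function $\phi_i:\mathcal P\to\mathbb F_2$. Define $\Phi:\mathcal P^n\to\mathbb F_2^k$ by

$$
\Phi(x)_j=\sum_{i:b_i=j}\phi_i(x_i),\qquad j=1,\dots,k.
$$

Changing one pixel changes at most one bit of $\Phi$. For $u\in\mathbb F_2^k$ of Hamming weight $|u|$, independence over pixels gives

$$
\mathbb E(-1)^{u\cdot(\Phi(x)+\Phi(x'))}=(1-|u|/r)^{d(x,x')}.
$$

Averaging over $u$ shows that, whenever $d(x,x')\ge r$,

$$
\Pr\big(\Phi(x)=\Phi(x')\big)\le2^{-k}\sum_ue^{-|u|}=\Big(\frac{1+e^{-1}}2\Big)^k\le e^{-3k/8}.\tag{5}
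$$

Independently of $\Phi$, let $C\subseteq\mathbb F_2^k$ contain each point independently with probability $e^{-k/4}$. Put

$$
A_r=\Phi^{-1}(C),\qquad w_r=e^{k/4}\mathbf 1_{A_r}.
$$

Conditioning on $\Phi$ shows that $\mathbb Ew_r(x)=1$ and

$$
\operatorname{Cov}\big(w_r(x),w_r(x')\big)=(e^{k/4}-1)\Pr\big(\Phi(x)=\Phi(x')\big).\tag{6}
$$

*Step 2: reweighting barely changes the output.* We have

$$
\big\|T\big((w_r-1)\mu_r\big)\big\|_1=\sum_z(T\mu)(z)\,\Big|\sum_{x\in X_r}\mu(x\mid z)\big(w_r(x)-1\big)\Big|.
$$

Split the inner sum according to whether $z$ $r$-reveals $x$. Every point of $X_r$ is $r$-hidden, and $\mathbb E|w_r(x)-1|\le2$. The revealing pairs therefore contribute at most $2e^{-\alpha^2n}$ in expectation.

For fixed $z$, the sum over the remaining $x$ has mean zero. For each such $x$, the points $x'$ with $d(x,x')<r$ have posterior mass less than $e^{-\eta r}$, and (5) applies to all other $x'$. By (6), the variance of the sum is at most

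$$
e^{k/4}\big(e^{-\eta r}+e^{-3k/8}\big)\le4e^{-\eta\varepsilon n/8}.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E\big\|T\big((w_r-1)\mu_r\big)\big\|_1\le2e^{-\alpha^2n}+2e^{-\eta\varepsilon n/16}.\tag{7}
$$

*Step 3: typical images are far from $A_r$.* Let $A_r^+$ be the set of points within distance $k/25$ of $A_r$. If $x\in A_r^+$, then $C$ meets the Hamming ball of radius $k/25$ around $\Phi(x)$. This ball has at most $e^{kh(1/25)}\le e^{3k/16}$ points. Hence

$$
\mathbb E\,\mu(A_r^+)\le e^{-k/16}\le e^{-\eta\varepsilon n/16}.\tag{8}
$$

*Step 4: combining the radii.* Carry out the construction for every $r$, and let

$$
\xi=\sum_r\Big(\big\|T\big((w_r-1)\mu_r\big)\big\|_1+\mu(A_r^+)\Big).
$$

By (7) and (8), $\mathbb E\xi\le5ne^{-2\kappa n}\le e^{-\kappa n}$. Fix an outcome with $\xi\le e^{-\kappa n}$.

Let $\tilde\nu$ equal $w_r\mu$ on each $X_r$, and equal $\mu$ where $r(x)=0$. Since $T$ preserves total mass,

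$$
\sum_r|\tilde\nu(X_r)-\mu(X_r)|\le\xi .
$$

In particular, the mass of $\tilde\nu$ is within $\xi<1$ of one. Its normalization $\nu$ satisfies $\|\nu-\tilde\nu\|_1\le\xi$. Therefore $\|T\nu-T\mu\|_1\le2\xi$, which is the first claim, and $\mathbb E_\nu r\ge\mathbb E_\mu r-2n\xi$.

Finally, take any coupling of $x\sim\mu$ and $x'\sim\nu$. If $r(x')>0$, then $x'\in A_{r(x')}$. Thus $d(x,x')\ge\eta\,r(x')/25$ unless $x\in\bigcup_rA_r^+$, an event of probability at most $\xi$. It follows that

$$
\mathbb E\,d(x,x')\ge\frac\eta{25}\big(\mathbb E_\nu r-n\xi\big)\ge\frac\eta{25}\big(\mathbb E_\mu r-3n\xi\big).\qquad∎
$$

**Proposition 2.** *Let $T=T_p$ with $p+\eta\le1$, and let $r(\cdot)$ be the pointwise largest radius function. Then*

$$
\mathrm{err}_{p+\eta}(\mu)\le\frac{18\,\mathbb E_\mu r(x)}n+50\varepsilon+\frac{18}n .
$$

*Proof.* Put $r'(x)=\max\{r(x)+1,\lceil\varepsilon n\rceil\}$. Then $x$ is not $r'(x)$-hidden. This follows from maximality if $r'(x)\le n$, and otherwise from $B(x,n+1)=\mathcal P^n$.

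Let $V_x$ be the set of outputs that $r'(x)$-reveal $x$. Given $x$, the entries of $z$ are independent, and $z\mapsto d(z,V_x)$ is 1-Lipschitz. The bounded differences inequality (McDiarmid, 1989) states that such a function falls at least $\lambda$ below its mean with probability at most $e^{-2\lambda^2/n}$. Taking $\lambda=\mathbb E[d(z,V_x)\mid x]$ gives

$$
e^{-\alpha^2n}<\Pr(z\in V_x\mid x)\le e^{-2\lambda^2/n}.
$$

Hence $\mathbb E[d(z,V_x)\mid x]\le\alpha n$.

Let $K(\tilde z\mid z)$ be the kernel that independently replaces each entry of $z$, with probability $\alpha$, by a uniform element of $\mathcal P$. Then

$$
K(\tilde z\mid z)\ge(1-\alpha)^n(\alpha/|\mathcal P|)^{d(z,\tilde z)}.
$$

Define

$$
\pi=\sum_{\tilde z}K(\tilde z\mid z)\,\mu(\cdot\mid\tilde z),
$$

choosing $\mu(\cdot\mid\tilde z)$ arbitrarily when $\tilde z$ has probability zero. Let $\rho^*$ be $\pi$ conditioned on $B(x,r'(x))$. Keeping only the term for a point $\tilde z\in V_x$ nearest to $z$, we obtain

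$$
\mathrm{KL}(\rho^*\|\pi)=-\ln\pi\big(B(x,r'(x))\big)
\le\eta\,r'(x)+2\alpha n+d(z,V_x)\ln(|\mathcal P|/\alpha).
$$

The expectation of the right side is at most $\eta\,\mathbb Er'+2n\,\omega(\alpha)\le\eta(\mathbb Er'+2\varepsilon n)$. Lemma 2 with $(s,t)=(p,p+\eta)$ gives

$$
n\,\mathrm{err}_{p+\eta}(\mu)\le18\,\mathbb Er'+32\varepsilon n .
$$

The claim follows from $r'\le r+\varepsilon n+1$. ∎

*Proof of Theorem 2.* The two propositions give $\mathrm{TV}(T_p\mu,T_p\nu)\le e^{-\kappa n}$ and

$$
W(\mu,\nu)\ge\frac\eta{450}\Big(\mathrm{err}_{p+\eta}(\mu)-50\varepsilon-\frac{18}n-54e^{-\kappa n}\Big).
$$

For $n$ large in terms of $\varepsilon$ and $\kappa$, the subtracted terms total at most $51\varepsilon$. Replace $\varepsilon$ by $\varepsilon/51$. ∎

*Proof of Theorem 4.* Let $r(x)$ be the largest integer $r\in[\varepsilon n,n]$ such that no observation $f_\tau(x,m)$ with $m\in\mathcal S$ $r$-reveals $x$. Put $r(x)=0$ if there is none. This is a radius function.

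Define $r'$ as above, and choose $m(x)\in\mathcal S$ so that $u(x)=f_\tau(x,m(x))$ $r'(x)$-reveals $x$. Let $\pi$ be the posterior for the channel $T$ at the output $u(x)$, and let $\rho^*$ be $\pi$ conditioned on $B(x,r'(x))$. Then $\mathrm{KL}(\rho^*\|\pi)\le\eta\,r'(x)$. The second part of Lemma 2, with $(s,t)=(0,\eta)$, gives $n\,\mathrm{err}_\eta^{\mathcal S}(\mu)\le18\,\mathbb Er'$. Conclude with Proposition 1 as before. ∎

## C Proof of Corollaries 2–4

*Proof of Corollary 2.* For (a), we use the minimum distance method of Yatracos (1985). For each pair $\nu,\nu'\in\mathcal G$, choose a discriminator attaining $W(T_p\nu,T_p\nu')$, shifted to take values in $[0,1]$. Let $\mathcal F$ be this collection, and write $\|\sigma\|_{\mathcal F}=\max_{f\in\mathcal F}|\int f\,d\sigma|$. Let $\hat\nu$ minimize $\|T_p\nu-\hat P\|_{\mathcal F}$ over $\mathcal G$, where $\hat P$ is the empirical distribution.

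By Hoeffding's inequality, with probability at least $1-\zeta$,

$$
\|\hat P-T_p\mu\|_{\mathcal F}\le\Delta:=\sqrt{\ln(2|\mathcal G|^2/\zeta)/(2N)}.
$$

Using a common mask shows that $T_p$ does not increase $W$. For any $\nu^*\in\mathcal G$, we therefore have

$$
W(T_p\hat\nu,T_p\nu^*)=\|T_p\hat\nu-T_p\nu^*\|_{\mathcal F}\le2\|T_p\nu^*-\hat P\|_{\mathcal F}\le2W(\nu^*,\mu)+2\Delta .
$$

Hence $W(T_p\hat\nu,T_p\mu)\le\delta_N$, and Theorem 1 applies.

For (b), the two laws of the sample have total variation distance at most $Ne^{-\kappa n}\le1/2$. Integrate $W(\hat\nu,\mu)+W(\hat\nu,\nu)\ge W(\mu,\nu)$ against their common part. The two risks then sum to at least $W(\mu,\nu)/2$. ∎

*Proof of Corollary 3.* For a Bernoulli($\beta$) pixel observed at rate $p$, the mutual informations between the pixel and its filled value, for $\tau=0$ and $\tau=1$, are

$$
I_0(p)=h(p\beta)-\beta h(p),\qquad I_1(p)=h\big(p(1-\beta)\big)-(1-\beta)h(p).
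$$

As $\beta\to0$, we have $I_0(\zeta)=\zeta\beta\ln(1/\beta)+O(\beta)$ and $I_1(1-\zeta)=O(\beta)$. Fix $\beta$ and $R_0$ with $I_1(1-\zeta)<R_0<I_0(\zeta)$.

We use the constant-composition coding theorem (Csiszár and Körner, 2011, Chapter 10). For a discrete memoryless channel and an input distribution, every rate below their mutual information is attained by codes with vanishing decoding error whose words have a common type tending to that distribution. Apply it to the channel with $\tau=0$ and $p=\zeta$, at rate $R_0$, and let $\mu_n$ be uniform on the code. Then $\mathrm{err}_\zeta(\mu_n)\to0$ for $\tau=0$. The same holds with visible masks, since the zero-filled sample can then be computed.

For $\tau=1$ and $p=1-\zeta$, concavity of mutual information in the input distribution gives $I(x;z)\le nI_1(1-\zeta)+o(n)$. Combining this with (1),

$$
nR_0-o(n)\le H(x)=I(x;z)+H(x\mid z)\le nI_1(1-\zeta)+o(n)+n\,\omega\big(\mathrm{err}_{1-\zeta}(\mu_n)\big).
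$$

So $\mathrm{err}_{1-\zeta}(\mu_n)$ stays bounded away from zero for large $n$, and $p_c\ge1-\zeta$. ∎

*Proof of Corollary 4.* Let $\bar\nu=\mathbb E_{z\sim T_p\mu}\,\nu(\cdot\mid z)$. Then $\mathrm{TV}(\bar\nu,\nu)\le e^{-\kappa n}$. Mixing optimal couplings over $z$ gives

$$
\mathbb E_{z\sim T_p\mu}\,W\big(\mu(\cdot\mid z),\nu(\cdot\mid z)\big)\ge W(\mu,\bar\nu)\ge W(\mu,\nu)-e^{-\kappa n}.\qquad∎
$$

## D Proof of Theorem 3

Couple the two pairs so that $y=f_\tau(x,m)$ and $y'=f_\tau(x',m')$ satisfy $\mathbb E\,d(y,y')=n\delta$. Let $J$ contain each pixel independently with probability $\eta$, independently of everything else. Obtain $z,z'$ from $y,y'$ by setting the entries in $J$ to $\tau$. Let $a=g(z)$ be an optimal estimate of $x$.

For $b\in\mathcal P^n$, write $d_J(b,x')$ for the number of disagreements with $x'$ inside $J$, and put

$$
U(b)=\sum_{i\in J:\,b_i\ne x_i'}m_i' .
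$$

Let $\mathcal H$ be the $\sigma$-field generated by $x'$, $J$ and $(m_i')_{i\notin J}$. Given $\mathcal H$, reveal the remaining mask entries one at a time. Each equals one with conditional probability at least $\gamma$. Therefore, for fixed $b$,

$$
\mathbb E\big[e^{-U(b)}\mid\mathcal H\big]\le e^{-\gamma d_J(b,x')/2}.
$$

Apply (4) to $F(b)=\gamma d_J(b,x')/2-U(b)$, with $\pi$ the law of $a$ given $\mathcal H$, and $\rho$ its law given $\mathcal H$ and $m'$. Since $z'$ is $\mathcal H$-measurable, (1) bounds the expected divergence by $H(z\mid z')\le n\,\omega(\delta)$.

A pixel counted by $U(a)$ has either $y_i\ne y_i'$ or $x_i=x_i'\ne a_i$. Hence $U(a)\le d(y,y')+d(a,x)$, and

$$
\frac\gamma2\,\mathbb E\,d_J(a,x')\le n\big(\mathrm{err}+\delta+\omega(\delta)\big).
$$

Since $J$ is independent of $(x,x')$,

$$
\eta\,\mathbb E\,d(x,x')=\mathbb E\,d_J(x,x')\le n\,\mathrm{err}+\mathbb E\,d_J(a,x')\le\frac n\gamma\big(3\,\mathrm{err}+4\,\omega(\delta)\big).
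$$

This proves the first claim.

For the second claim, take $\eta=1/2$. Given $x$, a fixed $b$ agrees with all observed entries of $z$ with probability at most $e^{-\gamma d(b,x)/2}$. Thus

$$
\mathbb E\sum_b\mu(b)\,e^{\gamma d(b,x)/2}\,\mathbf 1\{b\text{ agrees with the observed entries of }z\}\le1 .
$$

Let $\hat x$ maximize $\mu$ among the images that agree with those entries, so that $\mu(\hat x)\ge\mu(x)$. Keep only the term $b=\hat x$ and apply Jensen's inequality. This gives

$$
\frac\gamma2\,\mathbb E\,d(\hat x,x)\le\mathbb E\ln\frac1{\mu(\hat x)}\le H(\mu).
$$

Hence $\mathrm{err}\le2H(\mu)/(\gamma n)$, and substituting into the first claim completes the proof. ∎
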